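# Exact Equations of State for Deep Nonlinear CNNs with Far Fewer Channels than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Seroussi, Naveh and Ringel proposed equations of state for trained convolutional networks (CNNs) and left their proof open. We derive exact equations of state for sigmoidal CNNs of any fixed depth $L$, with non-overlapping patches and Gaussian inputs of dimension $d$. The channel number $C=O(d)$ may diverge arbitrarily slowly. The sample size is $n\asymp(dC^{L-1})^{1/L}$, so $n/C$ may diverge too. For every Lipschitz target, the posterior of the hidden weights is within relative entropy $o(n)$ of an explicit Gibbs measure that does not involve the training sample. For a linear teacher we solve this measure and obtain the evidence and the test error. When $n/C\to\infty$, learning begins at an explicit threshold, and for $L\ge3$ the test error jumps there from $1$ to $(L-1)^{-2}$. The variational Gaussian approximation is exact to leading order for this teacher. It fails for a nonlinear single-channel teacher at large sample size.

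## 1 Introduction

A thermodynamic theory of learning has to name the few collective quantities that govern a trained network, and then determine them. Seroussi, Naveh and Ringel [1] argued that the layer kernels are these quantities. Their equations of state (EoS) rest on a mean-field decoupling and a variational Gaussian approximation (VGA). For a two-layer CNN with a linear teacher, a further equivalent-kernel approximation yields one scalar equation, controlled by a feature learning scale $\chi$. They ask for proofs, and whether the solutions exist and are unique.

We take up these questions for their CNN architecture, at arbitrary depth. We prove the following.

1. The kernels decouple from the training sample. Sampling noise and the nonlinear part of the kernel enter only through an explicit effective ridge. This holds for all Lipschitz targets and uses no Gaussian ansatz.
2. For a linear teacher the EoS close on one scalar at every depth. At depth two they correct the equation of [1]. From depth three on they can have several solutions, and we identify the one that the posterior selects.
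3. The VGA holds for the linear teacher. For a nonlinear teacher it can miss the posterior by relative entropy of order $n$.

The closest earlier results are heuristic. The two-layer scale $n\asymp\sqrt{dC}$ is implicit in [1]. Its case $n\asymp d^{3/4}$ is derived in [2] and in [3], which also relates sample complexity to large deviations of an alignment under the prior. Scalar order parameters for each layer go back to [4], with convolutional versions in [5]. Specialization of a few neurons was predicted in [3, 6].

The rigorous results we know concern linear networks [7], large deviations on a fixed dataset [8], or Bayes-optimal fully connected networks with $n$ proportional to the width [9]. The networks here are nonlinear, their prior is not matched to the teacher, and $n/C$ can be almost as large as $d^{1/L}$. The effective ridge is familiar from kernel regression [10]. A first-order transition caused by depth is known for regularized linear networks [11].

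### 1.1 Problem Statement

Fix $L\ge2$. Let $S_1,\dots,S_L$ be the filter sizes, $d_l=S_1\cdots S_l$ and $d=d_L$. Define feature maps $\Psi_l$ on $\mathbb R^{d_l}$ by $\Psi_1(x)=\sigma_1x/\sqrt{S_1}$ and

$$
h^{(l)}=W_l\Psi_l,\qquad
\Psi_{l+1}(x_1,\dots,x_{S_{l+1}})=\frac{\sigma_{l+1}}{\sqrt{S_{l+1}C}}\big(\phi(h^{(l)}_i(x_s))\big)_{i\le C,\ s\le S_{l+1}} .
$$

Each $W_l$ has $C$ rows, and the output is $a\cdot\Psi_L$. All weights have independent standard normal priors. The cases $L=2,3$ are the two- and three-layer CNNs of [1].

The activation $\phi$ is smooth, odd, nonconstant and concave on $[0,\infty)$. It is bounded and has bounded derivatives. Examples are erf and tanh.

The rows $x_1,\dots,x_n$ of $X$ are independent standard Gaussians. The labels are $y(X)=(y(x_\mu))_\mu$, and the likelihood is Gaussian with fixed variance $\sigma^2>0$. Let $\pi_0$ be the prior of $W=(W_1,\dots,W_{L-1})$, and let $\tilde Q_f=(\Psi_L(x_\mu)\cdot\Psi_L(x_\nu))_{\mu\nu}$. Write $\mathcal Z_W$ for the density of $\mathcal N(0,\tilde Q_f+\sigma^2)$ at $y(X)$. The evidence and the posterior are

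$$
\mathcal Z=\mathbb E_{\pi_0}\mathcal Z_W,\qquad \pi_X=\mathcal Z_W\,\pi_0/\mathcal Z .
$$

Let $f_W$ be the posterior mean of the output given $W$, and let $\bar f=\mathbb E_{\pi_X}f_W$.

Inner products and norms of functions are those of Gaussian $L^2$, and $\Pi$ is the projection onto linear functions. The *post-kernel* $Q_l$ is the integral operator with kernel $\Psi_l(x)\cdot\Psi_l(x')$. With $Z$ standard normal and $b(s)=\mathbb E\phi'(\sqrt sZ)$, put

$$
\kappa_1=\beta_1=\sigma_1^2,\quad \kappa_{l+1}=\sigma_{l+1}^2\mathbb E\phi(\sqrt{\kappa_l}Z)^2,\quad b_l=b(\kappa_l),\quad \beta_{l+1}=\sigma_{l+1}^2b_l^2\beta_l,\quad \lambda_l=\beta_l/d_l .
$$

Note that $0<\beta_l\le\kappa_l$. Throughout we take the limit

$$
S_1\asymp\dots\asymp S_L,\qquad C\to\infty,\qquad \frac Cn\to c\in[0,\infty),\qquad \frac{\beta_Ln^L}{dC^{L-1}}\to\Lambda\in(0,\infty). \tag{1}
$$

The case $c>0$ means $n\asymp C\asymp d$. The case $c=0$ means $C\ll n\ll d$.

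## 2 Results

### 2.1 Effective GP Description for a General Target

Set $\lambda=\lambda_L$ if $c>0$, and $\lambda=0$ if $c=0$. Let $\ell=\lim n\lambda=\Lambda c^{L-1}$ and $T=\sigma^2+\kappa_L-d\lambda$. The effective ridge $\tau$ is the positive solution of

$$
\tau=T+\frac{d\lambda\,\tau}{\tau+\ell}.
$$

Thus $\tau\le\sigma^2+\kappa_L$, with equality when $c=0$. Put $R=(\lambda XX^{\mathsf T}+T)^{-1}$. Let $(\rho_Xg)(x)=\lambda\,x\cdot X^{\mathsf T}Rg(X)$ be linear ridge regression of a function $g$. Finally, define

$$
\mathcal H(W)=\langle y,(\tau+nQ_L)^{-1}y\rangle,\qquad \mathcal Z_*=\mathbb E_{\pi_0}e^{-n\mathcal H/2},\qquad \pi_*=e^{-n\mathcal H/2}\pi_0/\mathcal Z_* .
$$

The measure $\pi_*$ does not depend on $X$.

**Theorem 1.** *Let $y$ have bounded $L^2$ norm and bounded Lipschitz constant. Then*

$$
\mathbb E\,\mathrm{KL}(\pi_X\|\pi_*)=o(n),\qquad
-\mathbb E\log\mathcal Z=\tfrac12\mathbb E\log\det(2\pi R^{-1})-\log\mathcal Z_*+o(n).
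$$

*For $W\sim\pi_X$, put $g_W=(\tau+n\lambda\Pi)(\tau+nQ_L)^{-1}y$. Then, in probability,*

$$
\|(y-f_W)-(g_W-\rho_Xg_W)\|\to0,\qquad n^{-1}\big|\sigma^{-2}(y-f_W)(X)-Rg_W(X)\big|^2\to0 .
$$

### 2.2 Solution of the EoS at Any Depth

Let $u_l\in\mathbb R^{S_l}$ be unit filters with $\|u_l\|_\infty\to0$ for $1<l<L$. Random filters qualify. The linear teacher is $y=z_L$, where

$$
z_1(x)=u_1\cdot x,\qquad z_{l+1}(x_1,\dots,x_{S_{l+1}})=\sum_su_{l+1,s}\,z_l(x_s).
$$

For $p\ge c$ define

$$
\mathcal I(p)=p-c-c\log\frac pc,\qquad \mathcal F(p)=\frac1{\tau+\Lambda p^{L-1}}+(L-1)\,\mathcal I(p),
$$

with $\mathcal I(p)=p$ when $c=0$.

**Theorem 2.** *For the linear teacher, $-\frac2n\log\mathcal Z_*\to\min_{p\ge c}\mathcal F(p)$.*

*Suppose the minimizer $p$ is unique, as it always is for $L=2$. Put $\alpha=(\tau+\Lambda p^{L-1})^{-1}$ and $\gamma=\beta_L\ell/(\tau+\ell)^2$. Then, in probability,*

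$$
\frac{y(X)^{\mathsf T}(y-\bar f)(X)}{n\sigma^2}\to\alpha,\qquad
\langle y,y-\bar f\rangle\to\tau\alpha,\qquad
\|y-\bar f\|^2\to\frac{\tau^2\alpha^2}{1-\gamma}.
$$

*If $c>0$, let $q=p/c$. Under the posterior, for each $l<L$, the empirical law of $\lambda_l^{-1/2}\langle z_l,h^{(l)}_i\rangle$ over the channels $i$ converges weakly, in probability, to $\mathcal N(0,q^l)$.*

For $c>0$ we have $\mathcal F'(c)<0$. The minimizer therefore solves $\mathcal F'(p)=0$, which reads

$$
\alpha=\frac1{\tau+\ell q^{L-1}},\qquad q=\frac1{1-\chi},\qquad \chi=\lim\frac{\alpha^2n^2\lambda_L\,q^{L-2}}{C}. \tag{2}
$$

For $L=2$, this is the scalar equation of [1, Sec. 2.3] with one change. The bare noise $\sigma^2$ and the perturbative factor $q_{\rm train}$ used there are replaced by the exact ridge $\tau$.

**Corollary.** *Let $c=0$ and, with $0^0=1$,*

$$
\Lambda_c=\tau^L\,\frac{(L-1)^{2L-2}}{(L-2)^{L-2}} .
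$$

*If $\Lambda<\Lambda_c$, the test error $\|y-\bar f\|^2$ tends to $1$. If $\Lambda>\Lambda_c$, it tends to $r^2$, where $r$ is the unique root in $(0,\frac1{L-1})$ of*

$$
r^L(1-r)^{L-2}=\tau^L/\Lambda .
$$

At depth two the test error is $\min(1,\tau^2/\Lambda)$. For $L\ge3$ it jumps at $\Lambda_c$ from $1$ to $(L-1)^{-2}$.

For $L\ge3$, $c=0$ and $\Lambda>\Lambda_c$, the point $p=0$ is a strict local minimum of $\mathcal F$ but not the global one. Both minima persist for small $c>0$, so (2) then has at least three solutions.

### 2.3 Reach of the Variational Gaussian Approximation

Call a law $\nu_X$ of $W$ *layerwise Gaussian* if, given $X$ and $W_{<l}$, the rows of $W_l$ are i.i.d. centered Gaussians. Their covariance is arbitrary. This is the VGA ansatz at finite $C$. Let $\mathcal D_n$ be the infimum of $n^{-1}\mathbb E\,\mathrm{KL}(\nu_X\|\pi_X)$ over such laws.

**Theorem 3.** *(i) For the linear teacher, $\mathcal D_n\to0$ for all $c$ and $\Lambda$.*

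*(ii) Let $\phi=\mathrm{erf}$. Let $y=y_L$, where $y_1=u_1\cdot x$ and $y_{l+1}=\sum_su_{l+1,s}\,\mathrm{erf}(y_l(x_s))$ with any unit filters. There are $\Lambda_0$ and $K$, depending only on $L,\sigma,\sigma_1,\dots,\sigma_L$, such that $\liminf\mathcal D_n>0$ whenever $\Lambda>\Lambda_0$. If $c=0$, then also $\|y-\bar f\|^2\le K\Lambda^{-1/L}+o_P(1)$.*

The proof shows that Gaussian channels amplify only the linear part of this teacher. A vanishing fraction of specialized channels in each layer captures all of it.

## 3 Discussion

The infinite-channel kernel has eigenvalue $\beta_L/d$ on linear functions, so it needs order $d$ samples. The finite network needs order $(dC^{L-1})^{1/L}$. At that scale the hidden weights differ from the prior by $O(n)$ nats, yet they carry only $o(n)$ nats of information about the sample. This separation of scales is what makes the decoupling exact.

The results assume Gaussian inputs, disjoint patches, comparable filter sizes, fixed depth and odd sigmoids. They do not cover the fully connected or real-data claims of [1], and they give no convergence rates. For nonlinear teachers we have not solved $\pi_*$. Theorem 3(ii) concerns large $\Lambda$ and does not conflict with the Gaussian statistics measured in [1] at finite size.

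## 4 Methods

### 4.1 Scales

Put $n_l=d_l(C/n)^{l-1}$, $k_l=n/n_l$ and $v_l=k_l/C$. Then $n_{l+1}=S_{l+1}/v_l$, and (1) gives $k_l\asymp C^{1-l/L}$. Hence $n/n_L\to\Lambda/\beta_L$, and for $l<L$,

$$
k_l\gg\log C,\qquad v_l\to0,\qquad n_l^{-1}=O(v_l),\qquad \log S_l=o(n_l),\qquad n_l\lambda_l\to\beta_lc^{l-1}.
$$

The proof of Theorem 1 shows, layer by layer, that $Q_l$ is determined to operator-norm precision $o(1/n_l)$ by a vanishing fraction of the channels. The proof of Theorem 2 rests on a sharp exponential moment for a single channel.

### 4.2 Tools

The constant $K$ may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Besides Gaussian concentration and isoperimetry, we use these standard facts [12].

- **(F1)** If $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le D$, then $\mathbb P(A)\le(D+1)/\log(1/\mathbb P_0(A))$.
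- **(F2)** (Maurey–Pisier) Under a standard Gaussian measure, $\|F-\mathbb EF\|_p\le K\sqrt p\,\|\nabla F\|_p$ for $p\ge2$.
- **(F3)** (Chevet–Gordon) For a standard Gaussian matrix $W$ with $C$ rows, $\mathbb E\|WB\|\le\|B\|_{HS}+\sqrt C\|B\|$.
- **(F4)** For $Q,Q'\succeq0$, we have $\|Q^{1/2}-Q'^{1/2}\|^2\le\|Q-Q'\|$ and $\operatorname{tr}(Q^{1/2}-Q'^{1/2})^4\le\|Q-Q'\|_{HS}^2$.
- **(F5)** (Matrix Bernstein) Let $B_i$ be independent centered symmetric $C\times C$ matrices with $\|B_i\|\le r$ and $\|\sum\mathbb EB_i^2\|\le s$. Then $\mathbb E\|\sum B_i\|\le K(\sqrt{s\log C}+r\log C)$.
- **(F6)** (Marchenko–Pastur) For $c>0$, the trace $d^{-1}\operatorname{tr}(1+\lambda X^{\mathsf T}X/T)^{-1}$ tends to $\tau/(\tau+\ell)$. The same holds for each fixed $T>0$, with the corresponding $\tau$.

A law $\nu_X$ of $W$ given $X$ is *admissible* if $\mathbb E\,\mathrm{KL}(\nu_X\|\pi_0)=O(n)$. Since $\operatorname{tr}\tilde Q_f\le Kn$, we have

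$$
|\log\mathcal Z_W|\le K(n+|y(X)|^2). \tag{3}
$$

So $\pi_X$ is admissible. The measure $\pi_*$ is admissible because $\mathcal H$ is bounded.

We use (F1) in two ways. With $D=O(n)$, it transfers $O_P$ and $o_P$ bounds that hold outside $\mathbb P_0$-probability $e^{-Mn}$ for every $M$, with constants depending on $M$. With $D=o(n)$, it transfers any event of exponentially small probability.

# Supplementary Information

## S1 Kernels under Rare Fluctuations of the Prior

Identify a feature map $\Psi$ with the operator $\theta\mapsto\theta\cdot\Psi$, so that $Q=\Psi\Psi^*$. Let $G_l=C^{-1}\sum_i\phi(h_i^{(l)})^{\otimes2}$. All features are odd, so features of distinct patches are orthogonal. Hence

$$
Q_{l+1}=\sigma_{l+1}^2S_{l+1}^{-1}\;1\otimes G_l \tag{4}
$$

on sums of centered single-patch functions, and $Q_{l+1}$ vanishes on their orthogonal complement.

**Lemma 1.** *Let $\Psi$ be odd, with $\operatorname{tr}Q\le K$ and with $\|\nabla\Psi\|\le K\sqrt v$ in $L^n$, where $v=O(1)$. Then $\|Q\|\le Kv$. Both $Q(x,x)-\operatorname{tr}Q$ and $Q(x,x')$ are $O(\sqrt v)$ in every fixed $L^p$. Let $h=w\cdot\Psi$ with $w$ standard Gaussian, $b=b(\operatorname{tr}Q)$ and $h^\perp=\phi(h)-bh$. Then*

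$$
\|\mathbb E\,\phi(h)^{\otimes2}-b^2Q\|_{HS}\le Kv,\qquad \|\mathbb E\,(h^\perp)^{\otimes2}\|_{HS}\le Kv^{3/2}.
$$

*Proof.* For the first claims, apply (F2) to $\theta\cdot\Psi$ and to $|\Psi|$.

For a Gaussian pair $(U,U')$ with fixed variances, the $j$th derivative of $\mathbb E\phi(U)\phi(U')$ in the covariance is $\mathbb E\phi^{(j)}(U)\phi^{(j)}(U')$. At covariance zero the even orders vanish. With $b_x=b(Q(x,x))$, the two kernels in question are therefore

$$
b_xb_{x'}Q(x,x')+O(|Q(x,x')|^3)\quad\text{and}\quad(b_x-b)(b_{x'}-b)Q(x,x')+O(|Q(x,x')|^3).
$$

The function $b(\cdot)$ is Lipschitz, so Hölder's inequality finishes the proof. ∎

**Lemma 2.** *For every $M$ there are $K$ and $\varepsilon_n\to0$ such that, outside prior probability $e^{-Mn}$, the following hold for all $l\le L$:*

- *(a) $\|\nabla\Psi_l\|\le Kn_l^{-1/2}$ and $\|\nabla\Psi_l\|_{HS}\le K$, both in $L^n$;*
- *(b) $|\operatorname{tr}Q_l-\kappa_l|\le\varepsilon_n$;*
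- *(c) $n_l\|Q_l-\lambda_l\Pi\|_{HS}^2\le\varepsilon_n$.*

*Proof.* The case $l=1$ is immediate, since $Q_1=\lambda_1\Pi$. Fix $W_{<l}$ satisfying the bounds at level $l$.

(a) The $L^n(dx)$ norms of $\|W_l\nabla\Psi_l\|$ and $\|W_l\nabla\Psi_l\|_{HS}$ are $Kn_l^{-1/2}$-Lipschitz in $W_l$. Bound their means using Jensen's inequality, (F2) and (F3). By concentration they are at most $K\sqrt{k_l}$ and $K\sqrt C$, outside probability $e^{-Mn}$.

The Jacobian of $\Psi_{l+1}$ is block diagonal, with blocks

$$
\sigma_{l+1}(S_{l+1}C)^{-1/2}\operatorname{diag}(\phi')\,W_l\nabla\Psi_l(x_s).
$$

In $L^n$, the maximum over blocks costs a factor $S_{l+1}^{1/n}=O(1)$. The Hilbert–Schmidt sum costs a factor $S_{l+1}^{1/2}$. This proves (a) at level $l+1$. By Lemma 1 and (4), it also gives $\|G_l\|\le Kv_l$.

(b) The trace of $G_l$ is $K(Cn_l)^{-1/2}$-Lipschitz in $W_l$. Its deviations at probability $e^{-Mn}$ are thus $O(\sqrt{v_l})$. Its mean tends to $\kappa_{l+1}/\sigma_{l+1}^2$ by Lemma 1.

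(c) With probability at least $1/2$, both $\|G_l\|\le Kv_l$ and $\|G_l-\mathbb EG_l\|_{HS}\le KC^{-1/2}$ hold. By isoperimetry, outside probability $e^{-Mn}$, the matrix $W_l$ is within Frobenius distance $K\sqrt n$ of some $W_l'$ with these two properties.

Write $G_l=\psi\psi^*$, where $\psi$ has columns $C^{-1/2}\phi(h_i)$. Then $\|\psi-\psi'\|_{HS}\le K\sqrt{v_l}$ and $\|\psi\|+\|\psi'\|\le K\sqrt{v_l}$. So $\|G_l-G_l'\|_{HS}\le Kv_l$. Together with Lemma 1,

$$
\|G_l-b_l^2\lambda_l\Pi\|_{HS}^2\le K(v_l^2+C^{-1})+o(n_l^{-1})=o(v_l).
$$

Now use (4). ∎

Call weights, or kernels, satisfying Lemma 2 *regular*. Under an admissible law they have probability $1-O(1/M)$. We may therefore assume regularity when proving statements in probability. All estimates below are uniform over regular lower layers.

Regularity implies

$$
\|\theta\cdot\Psi_l\|_{\psi_2}\le K|\theta|\,n_l^{-1/2}. \tag{5}
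$$

For $l=1$ this is clear. For $l\ge2$, use (F2) for moments up to order $n$, and the boundedness of $\Psi_l$ for higher moments.

The next lemma is a Hilbert-space form of the standard bound for matrices with sub-Gaussian columns.

**Lemma 3.** *Let $e_1,\dots,e_m$ be independent centered vectors with $\|e_i\|\le K$ and $\|\langle f,e_i\rangle\|_{\psi_2}\le s\|f\|$ for all $f$. Outside probability $e^{-t}$,*

$$
\sup_{|\theta|=1}\Big\|\sum_i\theta_ie_i\Big\|^2\le K\big(1+s^2(m+t)\big).
$$

*Proof.* Fix $\theta$ and let $a_j=\sum_{i\le j}\theta_ie_i$. Then $\|a_j\|^2\le K^2+2\sum_{i\le j}\theta_i\langle e_i,a_{i-1}\rangle$. Stop this martingale when $\|a_j\|$ first exceeds $r$. The stopped martingale is sub-Gaussian with variance proxy $Ks^2r^2$. For $r^2\ge2K^2$, stopping thus has probability at most $e^{-r^2/(Ks^2)}$. Take a union bound over a $1/2$-net of size $5^m$. ∎

## S2 Decoupling of the Kernels from the Data

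**Lemma 4.** *Let $Q,Q'$ be regular at level $l$, with $n_l\|Q-Q'\|\to0$. Put $A=Q^{1/2}$ and $A'=Q'^{1/2}$. Let $\xi$ be standard Gaussian on $\operatorname{ran}Q+\operatorname{ran}Q'$. Then, uniformly in unit $f$, the variable $e=\langle f,\phi(A\xi)-\phi(A'\xi)\rangle$ satisfies $\|e\|_{\psi_2}=o(n_l^{-1/2})$.*

*Proof.* Fix $\eta\in(0,1)$. The constants below do not depend on $\eta$. Let $P$ be the spectral projection of $Q$ on $[\eta/n_l,\infty)$. Its rank is at most $Kn_l/\eta$. By (F4), $\|A-A'\|=o(n_l^{-1/2})$. Hence

$$
\|(A-A')P\|_{HS}\to0,\qquad \|AP^\perp\|,\ \|A'P^\perp\|\le2\sqrt{\eta/n_l}.
$$

Let $\bar e=\mathbb E[e\mid P\xi]$. Concentration in $P^\perp\xi$ gives $\|e-\bar e\|_{\psi_2}\le K\sqrt{\eta/n_l}$.

Write $\phi_\varsigma(t)=\mathbb E\phi(t+\sqrt\varsigma Z)$. Then $\bar e=\langle f,\phi_\varsigma(AP\xi)-\phi_{\varsigma'}(A'P\xi)\rangle$, where

$$
\varsigma(x)=Q(x,x)-\operatorname{Var}[(AP\xi)(x)],
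$$

and $\varsigma'$ is defined likewise. Lemma 1, property (b) and the Hilbert–Schmidt bound above give $\|\varsigma-\varsigma'\|_1\to0$.

Consider the symmetric convex set $\mathcal C=\{\|(A-A')P\xi\|\le\eta\}$. By concentration, its complement has probability at most $e^{-n_l/\eta}$ for large $n$. On $\mathcal C$, the bounded function

$$
\Gamma=\phi_\varsigma'(AP\xi)-\phi'_{\varsigma'}(A'P\xi)
$$

satisfies $\|\Gamma\|_4^4\le K(\eta^2+\|\varsigma-\varsigma'\|_1)$. By (5), the derivative of $\bar e$ in a unit direction $\theta\in\operatorname{ran}P$ is then at most

$$
\|\Gamma\|_4\|A\theta\|_4+K\|A-A'\|\le K\sqrt{\eta/n_l}.
$$

Extend $\bar e|_{\mathcal C}$ to a bounded odd function with the same Lipschitz constant. The extension has $\psi_2$ norm at most $K\sqrt{\eta/n_l}$. So does its difference from $\bar e$, which is bounded and vanishes on $\mathcal C$. Since $\eta$ was arbitrary, the lemma follows. ∎

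**Proposition 5.** *Fix an admissible law and $l\le L$. There is a kernel $Q_l'$, built from $W_{<l}$ and independent randomness, that has the same law as $Q_l$ and satisfies*

$$
I(X;Q_l')=o(n),\qquad n_l\|Q_l-Q_l'\|=o_P(1).
$$

*Here $I$ denotes mutual information.*

*Proof.* Take $Q_1'=Q_1$, and suppose that $Q_l'$ has been built. Write $\Psi_l=Q_l^{1/2}U$ with $U$ a partial isometry. Let $w_i$ be the $i$th row of $W_l$. Complete $Uw_i$ by independent Gaussian noise to a vector $\xi_i$ in $\operatorname{ran}Q_l+\operatorname{ran}Q_l'$. Then $h_i=Q_l^{1/2}\xi_i$. Put $h_i'=Q_l'^{1/2}\xi_i$.

Condition on $X$, $W_{<l}$ and $Q_l'$. By the chain rule and data processing, the law of $(\xi_i)$ has expected relative entropy $O(n)$ with respect to i.i.d. standard Gaussians.

Apply Lemmas 3 and 4 under that reference law to $e_i=\phi(h_i)-\phi(h_i')$, with $t=Mn$. Then apply (F1). This gives $\|\psi-\psi'\|^2=o_P(v_l)$, where $\psi'$ has columns $C^{-1/2}\phi(h_i')$. Hence $\|G_l-G'\|=o_P(v_l)$ for $G'=\psi'\psi'^*$.

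Now let $J$ contain each channel independently with probability $\eta=(\log C/k_l)^{1/2}\to0$. Put

$$
\hat G=(\eta C)^{-1}\sum_{i\in J}\phi(h_i')^{\otimes2}.
$$

Apply (F5) with $r=K/(\eta C)$ and $s=r\|G'\|$. It gives $\|\hat G-G'\|=O_P(\sqrt\eta\,v_l)$. By (4), the kernel $Q_{l+1}$ is therefore within $o_P(1/n_{l+1})$ of a function of

$$
\Theta=\big(Q_l',J,(h_i')_{i\in J}\big).
$$

For a product reference measure, the marginal on $J$ has expected relative entropy at most $\eta$ times the total. This Han-type inequality follows from the chain rule: by convexity, conditioning on fewer earlier coordinates decreases each term. Use it given $(X,Q_l')$, with reference $\mathcal N(0,Q_l')^{\otimes C}$. This yields

$$
I(X;\Theta)\le I(X;Q_l')+K\eta n=o(n).
$$

Finally, draw $Q_{l+1}'$ from the conditional law of $Q_{l+1}$ given $\Theta$. It has the law of $Q_{l+1}$, and it is close to the same function of $\Theta$. Also $I(X;Q_{l+1}')\le I(X;\Theta)$. ∎

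## S3 From the Population to the Training Set

Call $f$ *tame* if $\|f\|+\|\nabla f\|_n\le K$. For tame $f$, the maximum $\max_\mu|\nabla f(x_\mu)|$ is $O(1)$ in $L^n$. By (F2), it follows that

$$
|f(X)|=O(\sqrt n)\quad\text{in }L^n. \tag{6}
$$

Let $\mathcal R=(\tau+n\lambda\Pi)^{-1}$.

**Lemma 6.** *Let $f,g$ be tame, $t=Rg(X)$ and $\varepsilon>0$. For some $K'$, the following hold outside an event of exponentially small probability, uniformly in $f$ and $g$:*

$$
|n^{-1}f(X)^{\mathsf T}t-\langle f,\mathcal Rg\rangle|\le\varepsilon,\qquad \operatorname{dist}(t,[-K',K']^n)\le\varepsilon\sqrt n .
$$

*Proof.* The Jacobian of $X\mapsto t$ has norm at most $K(\max_\mu|\nabla g(x_\mu)|+\sqrt\lambda\,|g(X)|)$, which is $O(1)$ in $L^n$. So $f(X)^{\mathsf T}t$ has gradient $O(\sqrt n)$ in $L^{n/2}$. Apply (F2) with $p$ a small multiple of $n$. Both quantities in the lemma then concentrate exponentially, and it remains to compute their means.

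This is immediate if $\lambda=0$. Otherwise let $\theta=\lambda X^{\mathsf T}t$. Let $\theta_-$ be the same estimator without the first sample, and $\Gamma=(\lambda^{-1}+X_-^{\mathsf T}X_-/T)^{-1}$. The leave-one-out identities are

$$
t_1=\frac{g(x_1)-\theta_-\cdot x_1}{T+x_1^{\mathsf T}\Gamma x_1},\qquad \theta-\theta_-=t_1\Gamma x_1 .
$$

We have $|\theta_-|^2\le\lambda|g(X_-)|^2/T$. Hence $\mathbb Et_1^4=O(1)$, which bounds the mean distance to the cube.

By (F6) the denominator tends to $\tau$. Also $\mathbb E|\theta-\theta_-|\to0$. Therefore

$$
\mathbb Ef(x_1)t_1=\tau^{-1}\langle f,\,g-\mathbb E\theta\cdot x\rangle+o(1).
$$

Take $f$ linear and use $\mathbb E\theta=n\lambda\,\mathbb Et_1x_1$. This gives $\mathbb E\theta\cdot x=\frac{n\lambda}{\tau+n\lambda}\Pi g+o(1)$. Substituting proves the lemma. ∎

**Proposition 7.** *Fix an admissible law, and let $s^*=(\tilde Q_f+\sigma^2)^{-1}y(X)$. There is a function $g$, determined by $Q'_L$ and tame when $Q_L'$ is regular, with $\|g-g_W\|=o_P(1)$ and the following property. Put $t=Rg(X)$ and $\Delta=(s^*-t)^{\mathsf T}(\tilde Q_f+\sigma^2)(s^*-t)$. Then*

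$$
-2\log\mathcal Z_W=\log\det(2\pi R^{-1})+n\mathcal H+\Delta+o_P(n),
$$

$$
\|(y-f_W)-(g-\rho_Xg)\|\le O_P(\sqrt{\Delta/n})+o_P(1).
$$

*If $W$ is independent of $X$, then $\Delta=o_P(n)$.*

*Proof.* **Step 1: splitting the kernel.** Put $A=Q_L^{1/2}$, $A'=Q_L'^{1/2}$ and $A_0=\sqrt\lambda\,\Pi$. Lemma 2(c) and (F4) give $\operatorname{tr}(A'-A_0)^4=o(1/n)$. This remains true for $c=0$, because then $n\lambda_L^2d\to0$.

Let $P'$ be the spectral projection of $|A'-A_0|$ on $[\eta/\sqrt n,\infty)$, with $\eta\to0$ slowly. Its rank is $o(n)$. Define

$$
A_1=A_0+(A'-A_0)P',\qquad E=A-A_1,\qquad N=A'P'A'-A_0P'A_0 .
$$

Then $A_1$ is self-adjoint and $A_1^2=\lambda\Pi+N$. Moreover $\|E\|=o(n^{-1/2})$ and $\|A_1-A_0\|_{HS}=o(1)$.

Let $P$ project onto $\operatorname{ran}A_0+\operatorname{ran}P'$. Its rank is $O(n)$, and $A_1=A_1P$. Hence

$$
\|EP\|_{HS}^2\to0,\qquad \|EP^\perp\|_{HS}^2=\operatorname{tr}Q_L-\|AP\|_{HS}^2\to T-\sigma^2 .
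$$

For an operator $B$, write $B_X\theta=(B\theta)(X)$, and let $B(x)$ be the vector representing $\theta\mapsto(B\theta)(x)$. Then

$$
\tilde Q_f=(A_1+EP)_X(A_1+EP)_X^*+(EP^\perp)_X(EP^\perp)_X^* .
$$

Note that $I(X;W,Q_L')=O(n)$. By Lemma 3, (F3) and (F1), the operators $A_X$, $A'_X$ and $(A_0)_X$ have norm $O_P(1)$. So do all the sampled operators above.

**Step 2: the small part acts as white noise.** For $B=EP$ and $B=EP^\perp$, we claim that

$$
\sup_{s\in[-1,1]^n}\big|\,\|B_X^*s\|^2-\|B\|_{HS}^2|s|^2\big|=o_P(n). \tag{7}
$$

By (F1), we may take $X$ independent of $B$, provided we prove the claim outside probability $e^{-Mn}$ for every $M$.

The function $\sqrt n(\|B(x)\|-\mathbb E\|B(x)\|)$ is tame. So (6) shows that the diagonal terms in (7) contribute $O(\sqrt n)$.

For fixed $s$, the off-diagonal terms sum to $2\sum_\mu s_\mu(Ba_{\mu-1})(x_\mu)$, where $a_\mu=\sum_{\nu\le\mu}s_\nu B(x_\nu)$. Stop this martingale if $\|a_\mu\|>K\sqrt n$. This does not happen when $\|B_X\|\le K$.

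Before stopping, each increment is conditionally centered. It has variance $o(1)$ and, by (5), $\psi_2$ norm $O(1)$. Its moment generating function is therefore $1+o(1)$ at each fixed argument. A deviation of $\varepsilon n$ thus has probability below $e^{-Mn}$ for every $M$. The cube has an $\varepsilon\sqrt n$-net of size $e^{O(n)}$, and $\|B_X\|\le K$ extends the bound from the net to the cube. This proves (7).

Let $N(X)=(N(x_\mu,x_\nu))_{\mu\nu}$ and

$$
D=\tilde Q_f+\sigma^2-R^{-1}-N(X).
$$

We have $\|D\|=O_P(1)$. By (7) and polarization, $s^{\mathsf T}Ds'=o_P(n)$ uniformly for $s,s'$ in the cube.

The trace norm of $D$ is at most the sum of the Euclidean norms of its rows. By Khintchine's inequality, this sum is at most $K\max_{s\in\{\pm1\}^n}\|Ds\|_1=o_P(n)$. The matrix $N(X)$ has rank $o(n)$ and bounded norm. Therefore

$$
\log\det(\tilde Q_f+\sigma^2)=\log\det R^{-1}+o_P(n). \tag{8}
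$$

**Step 3: an approximate solution.** Put $\delta'=(\tau+nA_1^2)^{-1}y$ and

$$
g=\mathcal R^{-1}\delta'=y-nN\delta'.
$$

By Lemma 2(a), $g$ is tame. Since $\|A_1^2-Q_L\|=o(1/n)$, we have $\|g-g_W\|\to0$ and $\langle y,\delta'\rangle=\mathcal H+o(1)$.

Because $I(X;Q_L')=o(n)$, Lemma 6 applies to tame functions determined by $Q_L'$. It even applies to $e^{o(n)}$ of them at once. Use it with $f=y$. Use it also with $f=\sqrt nB\theta$, where $B\in\{A'P',A_0P'\}$ and $\theta$ runs over a $1/2$-net of the unit sphere of $\operatorname{ran}P'$. This gives

$$
y(X)^{\mathsf T}t=n\mathcal H+o_P(n),\qquad B_X^*t=nB^*\delta'+o_P(\sqrt n). \tag{9}
$$

Consequently $(R^{-1}+N(X))t=y(X)+o_P(\sqrt n)$.

Call a random vector *spread* if, for each $\varepsilon$, it lies within $\varepsilon\sqrt n$ of some fixed cube $[-K',K']^n$ with probability at least $1-\varepsilon$, for large $n$. By Lemma 6, $t$ is spread. Step 2 then gives

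$$
s^{\mathsf T}(\tilde Q_f+\sigma^2)t=s^{\mathsf T}y(X)+o_P(n)\quad\text{for every spread }s. \tag{10}
$$

Take $s=t$ and expand $\Delta$. This gives $y(X)^{\mathsf T}s^*=n\mathcal H+\Delta+o_P(n)$. With (8), the first assertion follows.

Next, $f_W=AA_X^*s^*$ is within $\|A\|\sqrt\Delta$ of $AA_X^*t$. By (7) and (9),

$$
AA_X^*t=A_1(A_1)_X^*t+o_P(1)=\rho_Xg+nN\delta'+o_P(1).
$$

This is the second assertion.

Finally, let $W$ be independent of $X$. The leave-one-out formula gives

$$
|s^*_\mu|\le\sigma^{-2}|y(x_\mu)-a_{-\mu}\cdot\Psi_L(x_\mu)|,\qquad |a_{-\mu}|\le|y(X_{-\mu})|/\sigma,
$$

with $a_{-\mu}$ independent of $x_\mu$. By (5), $s^*_\mu$ has a bounded fourth moment given regular $W$. So $s^*$ is spread. Taking $s=s^*$ in (10) gives $\Delta=o_P(n)$. ∎

**Proof of Theorem 1.** Put

$$
r=-\log\mathcal Z_W-\tfrac12\log\det(2\pi R^{-1})-\tfrac n2\mathcal H .
$$

By (3), $r/n$ is uniformly integrable. By Proposition 7, $r=\Delta/2+o_P(n)$ under any admissible law $\nu$. Directly from the definitions,

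$$
\mathbb E\,\mathrm{KL}(\nu_X\|\pi_X)=\mathbb E\,\mathrm{KL}(\nu_X\|\pi_*)+\mathbb E_\nu r-\Xi, \tag{11}
$$

where $\Xi=-\mathbb E\log\mathcal Z-\frac12\mathbb E\log\det(2\pi R^{-1})+\log\mathcal Z_*$.

The choice $\nu=\pi_*$ gives $\Xi\le o(n)$. The choice $\nu=\pi_X$ gives $\Xi=\mathbb E\,\mathrm{KL}(\pi_X\|\pi_*)+\mathbb Er$, and $\mathbb Er\ge-o(n)$. So all three of these terms are $o(n)$, and $\Delta=o_P(n)$ under the posterior.

In particular $I(X;W)=o(n)$. Lemma 6 therefore applies to any tame $f$ built from $W$ and independent randomness. If $\|f\|\to0$, it gives $f(X)^{\mathsf T}Rf(X)=o_P(n)$, and hence

$$
|Rf(X)|=o_P(\sqrt n),\qquad \|\rho_Xf\|=o_P(1). \tag{12}
$$

Apply this to $f=g-g_W$, and use $s^*=\sigma^{-2}(y-f_W)(X)$. The last two claims follow. ∎

## S4 The Cost of Aligning One Channel

The prior and the inputs are invariant under rotations of the first-layer patches. We may therefore also assume $\|u_1\|_\infty\to0$.

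Fix $l<L$ and regular lower layers, and drop the index $l$ from $Q$, $z$, $u$ and $S$. For $h=w\cdot\Psi_l$ with $w$ standard Gaussian, put

$$
\zeta=\langle z,h\rangle,\qquad Y=\langle z,\phi(h)\rangle,\qquad m=\langle z,Qz\rangle=\mathbb E\zeta^2 .
$$

**Lemma 8.** *We have $\mathbb E(Y-b_l\zeta)^2=o(1/n_l)$. Fix $\varepsilon>0$, and let $\bar m=O(1/n_l)$ satisfy $\bar m\ge\max(m,\lambda_l)+\varepsilon/n_l$. For each $\chi\in[0,1)$, the variables $\mathcal E_\chi=\exp(\chi Y^2/(2b_l^2\bar m))$ are uniformly integrable, and*

$$
\mathbb E\mathcal E_\chi\le(1-\chi)^{-1/2}+o(1).
$$

*Proof.* The first claim follows from Lemma 1. For the others, it then suffices to prove $\mathbb E\mathcal E_\chi=O(1)$ for every $\chi<1$.

**Step 1: typical channels.** Split $h=\sum_sh_s$ and $z=\sum_su_sz^{(s)}$ over the $S$ patches. Let $\partial_s$ be the derivative along the unit vector that defines $z^{(s)}$, and let $\partial=\sum_su_s\partial_s$. Gaussian integration by parts in $x$ gives $Y=\mathbb E_x[\phi'(h)\partial h]$ and $\zeta=\mathbb E_x\partial h$. Since the patches are independent,

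$$
|Y-\hat b\,\zeta|\le KV,\qquad \hat b=\mathbb E_x\phi'(h),\qquad V^2=\sum_su_s^2\|\partial_sh_s\|^2 .
$$

By Lemma 2(a), $V$ has mean $O(n_l^{-1/2})$ and is $K\|u\|_\infty n_l^{-1/2}$-Lipschitz in $w$. Hence $\mathbb Ee^{\vartheta n_lV^2}=O(1)$ for every fixed $\vartheta$.

Let $\mathcal B=\{\hat b>(1+\eta)b_l\}$. For small $\eta$, Hölder's inequality gives $\mathbb E\mathcal E_\chi1_{\mathcal B^c}=O(1)$.

The variable $\hat b$ is $Kn_l^{-1/2}$-Lipschitz, with mean $b_l+o(1)$. So $\mathcal B$ has probability exponentially small in $n_l$. By Hölder's inequality again, it is enough to prove

$$
\mathbb E\mathcal E_\chi=e^{o(n_l)}\quad\text{for all }\chi<1. \tag{13}
$$

**Step 2: atypical channels.** Since $\mathcal E_\chi\le e^{Kn_l}$, we may discard events of probability $e^{-Mn_l}$ with $M$ large.

The seminorm $U=(\sum_s\|h_s\|_4^2)^{1/2}$ has bounded mean. By (5), it is $Kn_l^{-1/2}$-Lipschitz. We may thus assume $U\le K$ and $V=o(1)$.

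Choose $j\to\infty$ so slowly that $j\|u\|_\infty^2\to0$ and $j\log S=o(n_l)$. Remove the $j$ patches with the largest $\|h_s\|_4$. Let $h_\circ$ be the sum over the remaining patches, and $\zeta_\circ=\langle z,h_\circ\rangle$. Then

$$
|\zeta-\zeta_\circ|\le\sqrt j\,\|u\|_\infty U\to0 .
$$

In $\hat b$, replace each remaining $h_s$ by a Gaussian of equal variance. By Lindeberg's argument the error is at most $KU^3/\sqrt j$. Because $\phi'$ is even and unimodal, $\mathbb E\phi'(t+\sqrt sZ)$ is largest at $t=0$. Therefore

$$
0\le\hat b\le b(\|h_\circ\|^2)+o(1).
$$

The function $b(s)$ is nonincreasing, while $\sqrt s\,b(s)=\mathbb EZ\phi(\sqrt sZ)$ is nondecreasing. It follows that

$$
Y^2\le b_l^2\max\Big(\zeta_\circ^2,\ \kappa_l\frac{\zeta_\circ^2}{\|h_\circ\|^2}\Big)+o(1). \tag{14}
$$

There are $e^{o(n_l)}$ choices for the removed set, so we may fix it. Then $h_\circ$ is Gaussian, with covariance at most $Q$ and trace $(1-j/S)\operatorname{tr}Q\to\kappa_l$. In particular $\operatorname{Var}\zeta_\circ\le\bar m$. This handles the first entry in (14).

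**Step 3: the ratio.** Given $\zeta_\circ$, the vector $h_\circ-\zeta_\circ z$ is Gaussian. The eigenvalues $\nu_i$ of its covariance have sum $\kappa'=\kappa_l+o(1)$. By Lemma 2(c), for large $n$,

$$
\sum_i\nu_i^2\le\|Q\|_{HS}^2\le\kappa_l\lambda_l+o(1/n_l)\le\kappa'\bar m .
$$

For $\vartheta>0$, the function $\nu\mapsto\nu^{-1}\log(1+2\vartheta\nu)$ is convex and decreasing. Apply Jensen's inequality with weights $\nu_i/\kappa'$, and put $D=\kappa'/\bar m$. This gives

$$
\mathbb E\big[e^{-\vartheta\|h_\circ-\zeta_\circ z\|^2}\,\big|\,\zeta_\circ\big]\le\prod_i(1+2\vartheta\nu_i)^{-1/2}\le(1+2\vartheta\bar m)^{-D/2}.
$$

The right side is the Laplace transform of $\bar m\Gamma$, where $\Gamma$ is chi-squared with $D$ degrees of freedom. Take $\Gamma$ independent of $Z$.

We have $\|h_\circ\|^2=\zeta_\circ^2+\|h_\circ-\zeta_\circ z\|^2$. Also, $r\mapsto(\zeta_\circ^2+r)^{-k}$ is a positive mixture of decaying exponentials. Hence, for each integer $k\ge1$,

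$$
\mathbb E\Big(\frac{\zeta_\circ^2}{\|h_\circ\|^2}\Big)^k\le\mathbb E\Big(\frac{Z^2}{Z^2+\Gamma}\Big)^k=\prod_{i=0}^{k-1}\frac{1+2i}{D+1+2i}\le\frac{\mathbb EZ^{2k}}{D^k}.
$$

Summing the exponential series bounds the contribution of the second entry in (14) by $(1-\chi\kappa_l/\kappa')^{-1/2}=O(1)$. This proves (13). ∎

## S5 Derivation of the Equations of State

### S5.1 Lower Bound on the Free Energy

Let $\omega_l=n_l\langle z_l,Q_lz_l\rangle/\beta_l$, so that $\omega_1=1$. By (4),

$$
\omega_{l+1}=\frac{n_l}{n\,b_l^2\beta_l}\sum_{i\le C}Y_i^2 .
$$

Take $\bar m=\beta_l(\max(\omega_l,c^{l-1})+\varepsilon)/n_l$ in Lemma 8. Note that

$$
\mathcal I(p)=\sup_{0\le\chi<1}[\chi p+c\log(1-\chi)].
$$

Given regular lower layers, Chernoff's bound therefore yields

$$
\pi_0\Big(\frac{\omega_{l+1}}{\max(\omega_l,c^{l-1})+\varepsilon}\ge p\ \Big|\ W_{<l}\Big)\le e^{-n\mathcal I(p)/2+o(n)}. \tag{15}
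$$

Irregular weights are negligible once $M$ is large, and on regular weights the $\omega_l$ are bounded. Cover their range by small boxes, multiply (15) over the layers, and let $\varepsilon\to0$. This gives a large deviation upper bound for $(\omega_l)$ at speed $n/2$. Its rate is $\sum_{l<L}\mathcal I(p_l)$, where

$$
p_l=\max\Big(c,\ \frac{\omega_{l+1}}{\max(\omega_l,c^{l-1})}\Big),\qquad 0/0:=0 .
$$

Put $\delta=(\tau+nQ_L)^{-1}y$ and $\alpha_W=(\tau+n\langle y,Q_Ly\rangle)^{-1}$. Expanding the quadratic form gives

$$
\mathcal H-\alpha_W=\langle\delta-\alpha_Wy,(\tau+nQ_L)(\delta-\alpha_Wy)\rangle\ge\tau\|\delta-\alpha_Wy\|^2. \tag{16}
$$

Also $\alpha_W=(\tau+\Lambda\omega_L)^{-1}+o(1)$.

By induction, $\omega_L\le\prod_lp_l$. The function $s\mapsto\mathcal I(e^s)$ is strictly convex. So, with $p$ the geometric mean of the $p_l$,

$$
\frac1{\tau+\Lambda\omega_L}+\sum_{l<L}\mathcal I(p_l)\ge\mathcal F(p). \tag{17}
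$$

The left side can equal $\min\mathcal F$ only if all $p_l$ equal one minimizer $p$. In that case $\omega_l=p^{l-1}$ for all $l$, since $p>c$ or $p=0$. Laplace's method now gives

$$
\mathcal Z_*\le\mathbb E_{\pi_0}e^{-n\alpha_W/2}\le e^{-n\min\mathcal F/2+o(n)}. \tag{18}
$$

### S5.2 A Matching Gaussian Law

Fix $p>c$ and put $q=pn/C$. Given the lower layers, draw the rows of $W_l$ independently from $\mathcal N(0,1+(q-1)ee^{\mathsf T})$, where $e=\Psi_l^*z/\sqrt m$. This law $\nu$ is independent of $X$, and

$$
\mathrm{KL}(\nu\|\pi_0)=\tfrac12(L-1)C(q-1-\log q)=\tfrac n2(L-1)\mathcal I(p)+o(n).
$$

In particular it is admissible. We show by induction that

$$
Q_lz_l=\lambda_lq^{l-1}z_l+o_P(1/n_l). \tag{19}
$$

This holds for $l=1$. Assume it at level $l$. Then $m\asymp1/n_l$. The function $\hat z=Qz/m$ tends to $z$ and has bounded $\psi_2$ norm. A channel has the form

$$
h=h^0+(\sqrt q-1)\zeta^0\hat z,
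$$

where the superscript $0$ denotes a prior channel. Thus $\zeta=\sqrt q\,\zeta^0$ has variance $v=qm\asymp v_l$. Taylor's formula gives

$$
Y=Y^0+(\sqrt q-1)\zeta^0\langle z\hat z,\phi'(h^0)\rangle+O(\zeta^2).
$$

The inner product is bounded. It has mean $b_l+o(1)$ and is $Kn_l^{-1/2}$-Lipschitz. With Lemma 8, this yields $\mathbb E(Y-b_l\zeta)^2=o(v)$. Since $\|G_l\|=O_P(v)$,

$$
G_lz=\frac1C\sum_iY_i\,\phi(h_i)=\frac{b_l}C\sum_i\zeta_i\,\phi(h_i)+o_P(v).
$$

The last average has variance $O(v/C)=o(v^2)$. By Gaussian integration by parts, its mean is

$$
\mathbb E\,\zeta\phi(h(x))=v\,\hat z(x)\,b\big(Q(x,x)+(q-1)m\hat z(x)^2\big),
$$

which equals $v(b_lz+o(1))$ in $L^2$. So $G_lz=b_l^2vz+o_P(v)$, and (4) gives (19) at level $l+1$.

It follows that $\mathcal H\to(\tau+\Lambda p^{L-1})^{-1}$ under $\nu$. Therefore

$$
-\log\mathcal Z_*\le\mathrm{KL}(\nu\|\pi_0)+\tfrac n2\mathbb E_\nu\mathcal H=\tfrac n2\mathcal F(p)+o(n). \tag{20}
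$$

Together with (18), this proves the first claim of Theorem 2.

### S5.3 Observables

Let the minimizer $p$ be unique. By (16)–(20), we have $\omega_l\to p^{l-1}$ and $\|\delta-\alpha y\|\to0$ under $\pi_*$. Fixed deviations from these limits have exponentially small probability. By Theorem 1 and (F1), the same limits hold under the posterior.

Thus $\|g_W-(\tau+\ell)\alpha y\|\to0$. Theorem 1 and (12) give

$$
y-f_W=(\tau+\ell)\alpha\,(y-\rho_Xy)+o_P(1).
$$

With Lemma 6, they also give $n^{-1}y(X)^{\mathsf T}s^*\to\alpha$.

These limits can be averaged over $W$. The training quantity is at most $|y(X)|^2/(n\sigma^2)$. On the event $|y(X)|^2\le2n$, we always have $\|f_W\|^2\le Kn\|Q_L\|\le Kn$. On the same event, (3) and Lemma 2 give $\|f_W\|\le K$ outside posterior probability $e^{-n}$.

If $c=0$, then $\rho_X=0$ and the formulas of Theorem 2 follow. If $c>0$, write $y=u\cdot x$. The function $y-\rho_Xy$ has coefficient vector $(1+\lambda X^{\mathsf T}X/T)^{-1}u$. Let $\varrho=\tau/(\tau+\ell)$. By rotation invariance and (F6), the overlap of this vector with $u$ tends to $\varrho$. Its squared norm tends to

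$$
\varrho-T\,\partial_T\varrho=\frac{\varrho^2}{1-\gamma},
$$

where we used $\partial_T\tau=1/(1-\gamma)$. This gives the test overlap and the test error.

For the last claim of Theorem 2, let $q=p/c$ and $\chi=1-1/q$. Let $\varphi$ be bounded and Lipschitz, with $\mathbb E\varphi(\sqrt qZ)=0$. By Lemma 8,

$$
\mathbb E\big[\mathcal E_\chi\,e^{\vartheta\varphi(\zeta/\sqrt m)}\big]\le\sqrt q\,\mathbb Ee^{\vartheta\varphi(\sqrt qZ)}+o(1)\le\sqrt q\,e^{K\vartheta^2}+o(1).
$$

Use this bound in (15), on a small box around $(p^{l-1})_l$. The event $C^{-1}\sum_i\varphi(\zeta_i/\sqrt m)\ge\eta$ then costs an additional factor $e^{-C(\vartheta\eta-K\vartheta^2)}$. Choose $\vartheta$ small, and then the box small. The event has exponentially small probability under $\pi_*$, and hence vanishing probability under the posterior. Since $m/\lambda_l\to q^{l-1}$, Theorem 2 is proved. ∎

**Proof of the Corollary.** For $c=0$, the critical points $p>0$ of $\mathcal F$ solve $\Lambda\alpha^2p^{L-2}=1$. With $r=\tau\alpha$, they are exactly the points $p=r(1-r)/\tau$ for which $r\in(0,1)$ and $r^L(1-r)^{L-2}=\tau^L/\Lambda$. At such a point,

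$$
\tau\big(\mathcal F(p)-\mathcal F(0)\big)=(1-r)\big((L-1)r-1\big).
$$

This is negative exactly when $r<1/(L-1)$. On that interval, $r^L(1-r)^{L-2}$ increases from $0$ to $\tau^L/\Lambda_c$. ∎

## S6 Validity of the Variational Gaussian Approximation

**Proof of Theorem 3(i).** The law in S5.2 is layerwise Gaussian and independent of $X$. By (11), (18) and (20), its expected relative entropy with respect to $\pi_X$ is at most $\frac n2(\mathcal F(p)-\min\mathcal F)+o(n)$. Let $p$ approach a minimizer. ∎

**Proof of Theorem 3(ii).** **Step 1: specialized channels.** Put $\varepsilon=\Lambda^{-1/L}$ and $j_l=\lceil\varepsilon^lk_l\rceil$. Let $a_1=\sqrt{S_1}\,u_1/\sigma_1$. Define $a_{l+1}$ by

$$
a_{l+1}\cdot\Psi_{l+1}=\sum_su_{l+1,s}\,\frac1{j_l}\sum_{i\le j_l}\phi(h^{(l)}_i(x_s)).
$$

Then $|a_l|^2\le n_l\varepsilon^{1-l}/\sigma_l^2$. Shift the prior mean of the first $j_l$ rows of $W_l$ by $\sqrt{1+2\kappa_l}\,a_l$. This costs relative entropy at most $K\varepsilon n$, with $K$ independent of $\Lambda$ and $c$.

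We have $\mathbb E\,\mathrm{erf}(t+\sqrt\kappa Z)=\mathrm{erf}(t/\sqrt{1+2\kappa})$ and $j_l\to\infty$. Lemmas 1 and 2 and the law of large numbers then give $\|a_l\cdot\Psi_l-y_l\|=o_P(1)$, by induction on $l$. Since

$$
\mathcal H=\min_a\big(|a|^2/n+\|y-a\cdot\Psi_L\|^2/\tau\big),
$$

the shifted law has $\mathcal H\le K\varepsilon^{1-L}/\Lambda+o_P(1)$. Hence

$$
-\log\mathcal Z_*\le Kn\Lambda^{-1/L}+o(n). \tag{21}
$$

It follows that $\mathcal H\le K\Lambda^{-1/L}$ outside an event of exponentially small $\pi_*$-probability. The same bound therefore holds under the posterior, with probability tending to one.

For $c=0$, Theorem 1 gives $\|y-f_W\|^2=\tau^2\|\delta\|^2+o_P(1)\le\tau\mathcal H+o_P(1)$. Averaging as in S5.3 proves the bound on the test error.

**Step 2: Gaussian channels.** Let $\nu$ be layerwise Gaussian with $\mathbb E\,\mathrm{KL}(\nu_X\|\pi_X)=O(n)$. By (3), it is admissible. We show by induction that

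$$
\|\Pi^\perp Q_l\Pi^\perp\|=o_P(1/n_l).
$$

For $l=1$ the left side is zero. Let $\Sigma$ be the covariance of a row of $W_l$. Since $s-1-\log s\ge(s-2)_+/2$, admissibility gives $\operatorname{tr}(\Sigma-2)_+=O_P(n/C)$. In particular $\|\Sigma\|=O_P(n/C)$. So $\Sigma^{1/2}\Psi_l$ satisfies the assumptions of Lemma 1 with $v=v_l$.

Write $\phi(h_i)=bh_i+h_i^\perp$, and bound the two parts separately.

- The Gaussian vectors $\Pi^\perp h_i$ have a covariance with bounded trace and norm $o_P(v_l)$. By (F3), their empirical covariance has norm $o_P(v_l)+O_P(1/C)$.
- The Gram matrix of the $h_i^\perp$ has diagonal entries at most $O_P(\log C)$. By Lemma 1, its off-diagonal part has Frobenius norm $O_P(Cv_l^{3/2})$. Their empirical covariance thus has norm $o_P(v_l)$.

Hence $\|\Pi^\perp G_l\Pi^\perp\|=o_P(v_l)$, and (4) completes the induction.

Take $f=\Pi^\perp y/\tau$ in $\mathcal H=\sup_f[2\langle y,f\rangle-\langle f,(\tau+nQ_L)f\rangle]$. This gives $\mathcal H\ge\|\Pi^\perp y\|^2/\tau-o_P(1)$ under $\nu$. By (11) and (21),

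$$
n^{-1}\mathbb E\,\mathrm{KL}(\nu_X\|\pi_X)\ge\frac{\|\Pi^\perp y\|^2}{2(\sigma^2+\kappa_L)}-K\Lambda^{-1/L}-o(1).
$$

It remains to bound $\|\Pi^\perp y\|=\|\Pi^\perp\mathrm{erf}(y_{L-1})\|$ from below. Each $y_l$ is odd and has a bounded Lipschitz constant, so its fourth moment is bounded. Also $\|y_{l+1}\|=\|\mathrm{erf}(y_l)\|$. By the Paley–Zygmund inequality and induction, $\|\mathrm{erf}(y_{L-1})\|$ is at least a constant depending only on $L$.

A function bounded by $1$, whose norm is bounded below, lies at a fixed positive distance from all linear functions. Indeed, a nearby linear function would be a Gaussian variable of non-negligible variance, and would exceed $2$ with non-negligible probability. The right side of the last display is therefore positive for all large $\Lambda$. ∎
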